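# Globally optimal gaits of a three-link swimmer with a large central sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Purcell's three-link swimmer with a sphere on its middle link has been proposed as a model of a swimming robot, and locally optimal symmetric gaits have been computed for it. In this work, we ask which gait maximizes Lighthill's efficiency among *all* periodic gaits when the sphere is large. The model uses resistive force theory, with normal drag exceeding axial drag, and ignores hydrodynamic interaction and contact. As the radius $r_s$ grows with all other parameters fixed, the problem reduces to a parameter-free isoperimetric problem. We prove that its solution is one convex oval, repeated about six postures, and that the best efficiency decays like $r_s^{-4}$. Next, for sufficiently large $r_s$ and joint angles bounded by $90^\circ$, we prove that one symmetric loop near this oval is the exact and unique global maximizer. With a bound of 2.8 rad, or no bound, the outcome depends on the sign of a constant formed from the length and drag ratios. If it is negative, the maximizer is again a unique loop, centered at the straight posture under the bound and at the fully folded posture without it. If it is positive, both loops are beaten by gaits about postures bent by $60^\circ$. Both signs occur.

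## I. Introduction

A swimmer at low Reynolds number advances by tracing loops, called gaits, in its space of shapes. The standard example is Purcell's swimmer [1], whose equations of motion were derived in [2]. An efficiency-optimal gait was computed in [3], and the comment [4] drew attention to competing gaits of large amplitude. The work [5] mapped the curvature which generates the displacement, and noted that efficient small gaits may also lie far from the straight posture. The work [6] described efficient gaits as soap bubbles, which balance enclosed curvature against perimeter.

Less is known about global optimality. The asymptotic analyses [7], [8] assume small amplitudes. The work [9] proves existence of optimal strokes for a prescribed displacement or cost. At finite amplitude, gaits of Purcell's swimmer have been studied through optimality conditions and numerical computation [10]–[12]. The work [13] proves that symmetric strokes are optimal for small deformations of a circular swimmer.

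Recently, Berkovich Lahav, Wiezel and Or [14] added a central sphere to Purcell's model in order to represent the flotation block of their robot. Using Pontryagin's Maximum Principle (PMP), they found two locally efficiency-optimal gaits among those symmetric about both diagonals of the joint-angle plane. These differ markedly from the gaits of the swimmer without a sphere. This raises a question: what does the best gait become as the sphere grows, and is it a symmetric loop about the straight posture? A large cargo has been studied for the collinear three-sphere swimmer [15], but we know of no such study for three links.

In this work, we answer the question for sufficiently large spheres. First, we find the radius at which small gaits reverse direction. We then reduce the large-sphere problem to a weighted Cheeger problem (see [16] for background) and prove that its solution is unique. Finally, we extend the costate of a PMP solution to a bound on every competing gait. The idea of certifying a closed orbit by a smooth Hamilton–Jacobi subsolution comes from weak KAM theory [17], [18], and we give the construction needed here in full. To our knowledge, this is the first proof that a finite-amplitude gait of a three-link swimmer is the unique maximizer of efficiency among gaits of arbitrary length and symmetry.

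## II. The swimmer model and its large-sphere expansion

In this section, we write the model of [14] in complex notation and expand it for a large sphere.

### A. Equations of motion

The middle link has length $l_0$, center $X=x+iy$ and orientation $\theta$. The side links have length $l_1$ and directions $\alpha_1=\theta+\phi_1$ and $\alpha_2=\theta+\pi-\phi_2$. All links have the same drag coefficients $c_n,c_t$, with $\chi=c_n/c_t>1$. We choose units with $l_1=c_n=1$. In a fluid of viscosity $\mu$, the sphere adds translational drag $k=6\pi\mu r_s$ and rotational drag $K=8\pi\mu r_s^3$. We denote

$$\ell=\frac{l_0}{l_1}>0,\qquad \Lambda=2+\ell,\qquad \delta=\frac{1-1/\chi}{2},\qquad \varepsilon=\frac1{k+(1-\delta)\Lambda}.$$

The parameters $\ell,\chi,\mu$ are fixed throughout, so that $\varepsilon\asymp r_s^{-1}$ and $K\asymp\varepsilon^{-3}$ as $r_s\to\infty$.

We use the coordinates

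$$u=\theta+\tfrac12(\phi_1-\phi_2),\qquad v=\tfrac12(\phi_1+\phi_2).$$

The point $\mathbf w=(u,v)$ is defined modulo $(\pi,\pm\pi)$, and the state $\mathbf z=(u,v,\theta)$ lies on a torus $\mathbb T^3$. Let

$$P=\tfrac12(e^{i\alpha_1}+e^{i\alpha_2})=ie^{iu}\sin v,\qquad S=\ell e^{2i\theta}+2e^{2iu}\cos2v .$$

A link element with direction $\alpha$ and velocity $V$ meets the resistance $(1-\delta)V-\delta e^{2i\alpha}\bar V$ per unit length. Force and torque balance therefore give

$$\varepsilon^{-1}dX+dP=\delta\left[S\,d\bar X+\ell e^{i(2u-\theta)}\sin2v\,d\theta\right],\tag{1}$$

$$K\,d\theta=-\sum_{j=1}^2\left(\tfrac13+\tfrac\ell4\cos\phi_j\right)d\alpha_j+O(|dX|+|d\theta|).\tag{2}$$

The remainder in (2) is linear in $dX,d\theta$, with smooth coefficients independent of $r_s$.

A *gait* is any nonconstant Lipschitz input $\Phi=(\phi_1,\phi_2)$ which is periodic modulo $2\pi$. Its Lighthill efficiency is $\xi=c_t\Lambda V_m^2/p_m$, where $V_m=\lim_{t\to\infty}|X(t)|/t$ and $p_m$ is the mean of the power $p$. If the net rotation per period is not a multiple of $2\pi$, the motion is bounded and $\xi=0$. Hence we need only consider motions which are closed curves in $\mathbb T^3$.

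By the Cauchy–Schwarz inequality, constant power is the unique best pacing of a given curve [2], and we always use it. We identify gaits which differ by time shift, uniform time scaling, reversal or repetition.

### B. Reversal of small gaits

Consider a gait of small amplitude $\varrho$ about $\Phi=0$, enclosing signed area $\mathcal A$. Let

$$m_x=k+\Lambda/\chi,\qquad m_y=k+\Lambda,\qquad m_\theta=K+\Lambda^3/12.$$

To first order, $m_y\,dy=-dv$ and $m_\theta\,d\theta=-(\frac13+\frac\ell4)\,d(\phi_1-\phi_2)$. To second order, the real part of (1) is

$$m_x\,dx+d\operatorname{Re}P=2\delta\left[(\ell\theta+2u)\,dy+\ell v\,d\theta\right].$$

Integrating over a period, one obtains

$$\Delta x=-\frac{2\delta N\mathcal A}{m_xm_ym_\theta}+O(\varrho^3),\qquad N=K-\frac{\ell(4+3\ell)}{12}\,k-\frac{\ell\Lambda(3+2\ell)}{12}.\tag{3}$$

For $r_s=0$ this is the known formula [7], [8]. The cubic $N(r_s)$ has one sign change in its coefficients, hence exactly one positive root. Beyond this radius, small gaits swim in the direction opposite to Purcell's swimmer.

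### C. Expansion for a large sphere

For small $\varepsilon$, equations (1) and (2) express $dX$ and $d\theta$ as linear forms in $du,dv$. Their coefficients are smooth in $(\mathbf z,\varepsilon)$, including at $\varepsilon=0$. Equation (2) gives $d\theta=\varepsilon^3\sigma$ for such a form $\sigma$. Iterating (1) then gives

$$dX=-\varepsilon\,dP-\varepsilon^2\delta S\,d\bar P-\varepsilon^3\delta^2|S|^2dP+O(\varepsilon^4).$$

In order to remove exact differentials, we use

$$-\operatorname{Re}(2e^{2iu}\cos2v\,d\bar P)=d(2\sin u\sin v\cos2v)-4\sin u\cos3v\,dv$$

and set $\Xi=-\varepsilon\operatorname{Re}P+\varepsilon^2\delta[2\sin u\sin v\cos2v-\ell\operatorname{Re}(e^{2i\theta}\bar P)]$. Along every motion,

$$dx=d\Xi-4\delta\varepsilon^2\omega,\qquad \omega=\omega_0+\varepsilon\omega_1+O(\varepsilon^2),\tag{4}$$

where $\omega$ is a form in $du,dv$, with $\omega_0=\sin u\cos3v\,dv$ and $\omega_1=\frac\delta4|S|^2d\operatorname{Re}P$. At fixed $\theta$,

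$$d\omega_0=f\,du\wedge dv,\qquad f=\cos u\cos3v,$$

$$d\omega_1=\delta\left[\cos u(\cos5v-\cos3v)+\ell\cos(u-2\theta)\cos3v-\ell\cos(3u-2\theta)\cos v\right]du\wedge dv.\tag{5}$$

Thus the limiting height function $f$ is a checkerboard with no parameters.

The power is $p=\frac13(\dot\alpha_1^2+\dot\alpha_2^2)+2\operatorname{Re}(\dot{\bar X}\dot P)+\varepsilon^{-1}|\dot X|^2+O(\varepsilon^2)|\dot{\mathbf w}|^2$. Therefore $p\,dt^2=\frac23g$, with

$$g=du^2+dv^2-\tfrac32\varepsilon(\sin^2v\,du^2+\cos^2v\,dv^2)+O(\varepsilon^2).\tag{6}$$

Rotating the laboratory frame so that the net displacement points along $-x$, we obtain the exact relation

$$\xi=\frac{24\Lambda\delta^2\varepsilon^4}{\chi}J^2,\qquad J=\frac{\oint\omega}{\oint ds_g}.\tag{7}$$

The task is to maximize $J$ over closed motions in $\mathbb T^3$.

We need two further properties. First, the maps

$$R_1\mathbf z=(-u,v,-\theta),\qquad R_2\mathbf z=(u,-v,\theta),\qquad R_3\mathbf z=(u+\pi,v,\theta+\pi)$$

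come from reflecting or half-turning the swimmer, with the side links relabeled in the first two cases. They preserve motions and $g$, and change the signs of $x$, $\Xi$ and $\omega$.

Second, $S$ and $\Xi$ are $\pi$-periodic in $\theta$, and the side-link directions do not depend on $\theta$ at fixed $\mathbf w$. So only terms containing $d\theta$ distinguish $\theta$ from $\theta+\pi$. Under this shift, $g$ changes by $O(\varepsilon^3)$ and $\omega$ by $O(\varepsilon^2)$. The last term of (1) contributes $-\frac{\ell}{4\varepsilon}\cos(2u-\theta)\sin2v\,d\theta+O(\varepsilon^3)$ to $\omega$. By (2), $d\theta|_{0}+d\theta|_{\pi}=-\frac4{3K}du+O(\varepsilon^4)$. Hence

$$\omega|_{\theta=\pi}-\omega|_{\theta=0}=-\frac{\ell}{3\varepsilon K}\cos2u\sin2v\,du+O(\varepsilon^3).\tag{8}$$

## III. Optimal gaits of the limit problem

In this section, we solve the problem at $\varepsilon=0$ and then compare its solutions at first order in $\varepsilon$.

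### A. The optimal oval

Let $\mathcal C=[-\frac\pi2,\frac\pi2]\times[-\frac\pi6,\frac\pi6]$ be the central cell of the checkerboard, and define

$$h=\max_{\Omega\subset\mathcal C\ \text{convex}}\ \frac{\iint_\Omega f\,du\,dv}{\operatorname{length}(\partial\Omega)}.\tag{9}$$

**Claim 1.** *Every closed Lipschitz curve in the $(u,v)$ plane satisfies $\oint\omega_0\le h\oint ds$. The maximizer $\Omega$ in (9) is unique. Its boundary $\Gamma$ is smooth, lies in the interior of $\mathcal C$, is symmetric about both axes, and has curvature $\kappa=f/h>0$. Its support function $\rho>0$ satisfies*

$$\mathcal L\rho>0,\qquad \mathcal L=-\partial_s^2-\kappa^2-f_n/h,\tag{10}$$

*where $s$ is arc length and $f_n$ is the outward normal derivative.*

Let $L$ be the length of $\Gamma$. We define the absolute constants

$$\phi_*=\max_\Gamma(u+v),\qquad I_{mn}=\iint_\Omega\cos mu\cos nv\,du\,dv,\qquad q=\frac1L\oint_\Gamma\cos2v\,(u_s^2-v_s^2)\,ds .$$

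**Claim 2.** *These constants satisfy*

$$0.87<\phi_*<1+\tfrac\pi6,\qquad I_{22}>0,\qquad 0<I_{31}<I_{13},\qquad I_{15}\ge0.3\,I_{13},\qquad q<0.34 .$$

The $(u,v)$ torus contains six copies $\Gamma_j=\Gamma+(0,j\pi/3)$, indexed by $j$ modulo 6. We orient them counterclockwise for even $j$ and clockwise for odd $j$, so that each attains the ratio $h$. Let $n$ denote the signed distance to the nearest copy, positive outside it.

**Claim 3.** *There are a constant $c_0>0$ and a smooth function $U_0$ on the $(u,v)$ torus such that $|\omega_0+dU_0|\le h-c_0n^2$.*

The three claims are proved in Appendices A, B and C. Claim 3 shows that the six ovals are the only optimal closed curves of the limit problem, even among curves which wind around the torus. Integrating it along $\Gamma_j$ shows that $\omega_0+dU_0$ equals $h$ times the unit tangent there.

### B. Comparison of the six postures

Evaluate $J$ on $\Gamma_j$ with $\theta$ held constant. By (5), (6), the symmetry of $\Omega$ and $I_{13}=hL$, the result is $h[1+\varepsilon G_j(\theta)+O(\varepsilon^2)]$. Here, with $\nu_j=\cos(2\pi j/3)$,

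$$G_j(\theta)=\tfrac38(1-\nu_jq)+\delta\left[\nu_j\frac{I_{15}}{I_{13}}-1+\ell\left(1-\nu_j\frac{I_{31}}{I_{13}}\right)\cos2\theta\right].\tag{11}$$

By Claim 2, each $G_j$ has its maxima exactly at $\theta=0,\pi$, and they are nondegenerate. Define

$$\boxed{\,D=\frac{3q}8+\delta\,\frac{\ell I_{31}-I_{15}}{I_{13}}\,},\qquad G=\tfrac38+\delta(\ell-1)-D.\tag{12}$$

The maximum of $G_j$ is $G$ for $j=0,3$, which correspond to the straight and fully folded postures. It is $G+\frac32D$ for the four bent postures.

Both signs of $D$ occur. For every $\chi>1$, Claim 2 gives $D>0$ when $\ell$ is large. It also gives $D<0.13+\delta(\ell-0.3)$, which is negative when $\chi$ is large and $\ell$ is small.

## IV. Maximal efficiency gaits for a large sphere

We now return to the full model. First, we construct two periodic solutions of PMP. Then, we state the main result and prove it by bounding all other gaits.

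### A. Formulation using PMP

For a costate $\lambda=(\lambda_u,\lambda_v,\lambda_\theta)$, maximizing $\omega+\lambda$ over motions of unit $g$-speed gives the Hamiltonian

$$H(\mathbf z,\lambda)=\left|\omega+\lambda_u\,du+\lambda_v\,dv+\varepsilon^3\lambda_\theta\,\sigma\right|_g .$$

Its trajectories with $H>0$ are unit-speed motions, along which $H=\omega(\dot{\mathbf w})+\lambda(\dot{\mathbf z})$ is constant. A periodic trajectory with $\oint\lambda=0$ therefore has $J=H$.

On the other hand, let $U$ be any smooth function on $\mathbb T^3$. Since $\oint dU=0$, every closed motion satisfies

$$\oint\omega\le\oint F\,ds_g,\qquad F(\mathbf z)=H(\mathbf z,dU).\tag{13}$$

We will choose $U$ so that $F$ attains its maximum only on periodic trajectories of this kind.

### B. Solution of the boundary value problem

Fix $\theta_0\in\{0,\pi\}$. As in [14], we solve for a quarter of the gait. The conditions are

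$$v=\lambda_u=\lambda_\theta=0\ \text{ at }t=0,\qquad u=\lambda_v=0,\ \theta=\theta_0\ \text{ at }t=t_f,\qquad \int_0^{t_f}\lambda(\dot{\mathbf z})\,dt=0.$$

This is a shooting problem with four equations for $u(0),\theta(0),\lambda_v(0),t_f$.

At $\varepsilon=0$, the variables $\theta,\lambda_\theta$ are constant and decouple. What remains is to find an arc of curvature $f/H$ which meets both axes orthogonally and satisfies $Ht_f=\int\omega_0$. A quarter of $\Gamma$ is a solution, with $H=h$.

Consider a solution of the linearized problem. The quarter oval is critical for $h\int ds-\int\omega_0$ among arcs with endpoints on the axes, so the last condition forces the variation of $H$ to vanish. The normal variation $\zeta$ then satisfies $\mathcal L\zeta=0$ with Neumann conditions, and extends by reflection to $\Gamma$. But

$$\oint\zeta\,\mathcal L\zeta\,ds=\oint\left[\rho^2\big((\zeta/\rho)_s\big)^2+\zeta^2\,\frac{\mathcal L\rho}{\rho}\right]ds,$$

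so (10) gives $\zeta=0$. The variations of all four unknowns therefore vanish. The implicit function theorem now gives a solution which is smooth in $\varepsilon$.

The maps $(\mathbf z,\lambda)\mapsto(R_i\mathbf z,-R_i^*\lambda)$ preserve $H$ and reverse time. The initial point is fixed by this map for $i=2$, and the final point for $i=1$. These two maps commute, so the quarter extends to a periodic trajectory $\gamma_{\theta_0}$ with $\oint\lambda=0$.

We denote the gaits of $\gamma_0$ and $\gamma_\pi$ by $\Phi_s$ (straight) and $\Phi_f$ (folded). They are within $O(\varepsilon)$ in $C^2$ of the ovals

$$\mathcal O=\{(u+v,\ v-u):(u,v)\in\Gamma\}\qquad\text{and}\qquad\mathcal O+(\pi,\pi),$$

respectively. In particular, they are strictly convex. Each is symmetric about both diagonals through its center.

### C. Results

**Theorem.** *Fix $\chi>1$, $\ell>0$, $\mu>0$ and, if present, a joint bound $|\phi_i|\le\phi_{\max}$. For all sufficiently large $r_s$,*

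$$\xi(\Phi_s)=\frac{24\Lambda\delta^2h^2}{\chi}\,\varepsilon^4\left[1+2G\varepsilon+O(\varepsilon^2)\right],\qquad \frac{\xi(\Phi_f)}{\xi(\Phi_s)}=1+\frac{I_{22}}{I_{13}}\frac{l_0l_1}{r_s^2}+O(\varepsilon^3),\tag{14}$$

*and the following hold.*

*(a) Let $\phi_*<\phi_{\max}<\pi$, and suppose that $\phi_{\max}<\phi_*+\pi/3$ or $D<0$. Then $\Phi_s$ is the unique maximizer of $\xi$ among all gaits obeying the bound.*

*(b) If there is no bound and $D<0$, then $\Phi_f$ is the unique maximizer of $\xi$ among all gaits.*

*(c) Let $D>0$, and suppose that there is no bound or $\phi_*+\pi/3<\phi_{\max}<\pi$. Then*

$$\sup\xi=\xi(\Phi_s)\left[1+3D\varepsilon+O(\varepsilon^2)\right].$$

*To this accuracy, the supremum is attained by a gait which alternates long runs on the ovals $\mathcal O\pm(\pi/3,\pi/3)$.*

By Claim 2, case (a) covers $\phi_{\max}=\pi/2$ for every $\chi>1$ and $\ell>0$. The bound of 2.8 rad, used for displacement in [14], falls under (a) if $D<0$ and under (c) if $D>0$. Without a bound, (14) shows that $\Phi_s$ is never the global maximizer for large $r_s$.

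For orientation, a coarse numerical integration of $\kappa=f/h$ gives

$$h\approx0.210,\qquad \phi_*\approx1.13,\qquad D\approx0.073+\delta\,(0.34\,\ell-0.47).$$

For slender links ($\chi=2$), this places the transition near $l_0=0.54\,l_1$, with three equal links on the bent side. These approximate values are not certified and are not used in any proof.

### D. Proof of the theorem

*Step 1: The two efficiencies.* Along $\gamma_{\theta_0}$ we have $\theta=\theta_0+O(\varepsilon^3)$, so holding $\theta$ constant changes $J$ by $O(\varepsilon^3)$. Since $\Gamma$ is critical for the limit ratio, (11) gives $J(\gamma_{\theta_0})=h[1+G\varepsilon+O(\varepsilon^2)]$. With (7), this proves the first formula in (14).

The two shooting problems differ by $O(\varepsilon^2)$, and hence so do their solutions. The first variation of $J$ near these curves is $O(\varepsilon)$, so the difference in shape contributes only $O(\varepsilon^3)$. By (8) and Stokes' theorem,

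$$J(\gamma_\pi)-J(\gamma_0)=\frac{2\ell I_{22}}{3\varepsilon KL}+O(\varepsilon^3).$$

Since $1/(\varepsilon K)=\frac34r_s^{-2}+O(\varepsilon^3)$, the second formula follows.

*Step 2: A bound for all gaits.* Take $U=U_0+\varepsilon U_1(\mathbf z)$ in (13). Everywhere $F=F_0+O(\varepsilon)$, with $F_0=|\omega_0+dU_0|$. Near the ovals $F$ is smooth, and $F=F_0+\varepsilon F_1+O(\varepsilon^2)$.

Let $T$ be the unit tangent of $\Gamma_j$, and let $g_1$ be the coefficient of $\varepsilon$ in (6). On $\Gamma_j$,

$$F_1=\omega_1(T)-\tfrac h2\,g_1(T,T)+\partial_sU_1 .$$

The first two terms together have mean $hG_j(\theta)$. We can therefore choose a smooth $U_1$ such that $F_1=hG_j(\theta)$ on every $\Gamma_j$. Off the oval, $\varepsilon F_1$ changes by $O(\varepsilon|n|)$, which is at most $\frac12c_0n^2+O(\varepsilon^2)$. Claim 3 now gives, on all of $\mathbb T^3$,

$$F\le h\left[1+\varepsilon G_j(\theta)\right]-\tfrac12c_0n^2+C\varepsilon^2,\tag{15}$$

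where $\Gamma_j$ is a nearest oval. This proves the upper bound in (c).

*Step 3: The bent gait.* Consider one turn of $\mathcal O+(\pi/3,\pi/3)$, oriented as $\Gamma_1$ and starting at $\theta=0$. The motion is within $O(\varepsilon^3)$ in $C^1$ of $\Gamma_1\times\{0\}$. Thus $\Delta\theta=O(\varepsilon^3)$ and $\Delta\Xi=O(\varepsilon^4)$. The ratio of $-\Delta x/(4\delta\varepsilon^2)$ to the $g$-length is $h[1+\varepsilon G_1(0)+O(\varepsilon^2)]$. Also $\Delta y=O(\varepsilon^4)$, because $R_1$ preserves $y$ and reverses the orientation of $\Gamma_1$.

Starting on the diagonal $\phi_1=\phi_2$, perform $\lceil\varepsilon^{-2}\rceil$ such turns. Then move along the diagonal to the mirror-image loop $-\Phi$, perform equally many turns, and return. The rotations cancel exactly, and $\theta=O(\varepsilon)$ throughout. The changes of heading therefore cost a relative $O(\varepsilon^2)$ in displacement.

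The two transfers have length $O(1)$, and their displacements cancel up to $O(\varepsilon^2)$. The turns have total length of order $\varepsilon^{-2}$ and total displacement of order one. Hence $J=h[1+\varepsilon(G+\frac32D)+O(\varepsilon^2)]$. This gait satisfies $|\phi_i|\le\phi_*+\pi/3$, which completes (c).

*Step 4: Exact optimality.* Suppose that $D<0$. Then $G_j(\theta)$ is maximal exactly at the four pairs $j\in\{0,3\}$, $\theta_0\in\{0,\pi\}$. Near each pair there is a periodic trajectory $\gamma$, namely $\gamma_0$, $\gamma_\pi$, or the time-reversed image of one of them under $R_3$. We correct $U$ near each $\gamma$.

In the coordinates $(s,n,\theta)$, the trajectory is a graph $n=n_\varepsilon(s)$, $\theta=\theta_\varepsilon(s)$. At $\varepsilon=0$ its costate is $dU_0$. Thus $\lambda-dU=\varepsilon\eta$ along $\gamma$, where $\eta$ is smooth in $(s,\varepsilon)$ and $\oint_\gamma\eta=0$. Let $w(s)$ be a primitive of $\eta$ along $\gamma$, and put

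$$W=w(s)+\eta_n(s)\,[n-n_\varepsilon(s)]+\eta_\theta(s)\,[\theta-\theta_\varepsilon(s)].$$

Add $\varepsilon W$ to $U$, using a fixed cutoff in $(n,\theta)$ which equals one near $(0,\theta_0)$. Then $dU=\lambda$ along $\gamma$, and Hamilton's equations give

$$F=J(\gamma),\qquad dF=H_{\mathbf z}+(\nabla^2U)H_\lambda=-\dot\lambda+\dot\lambda=0\qquad\text{on }\gamma.\tag{16}$$

We check that (15) survives this correction. On $n=0$ and near $\theta_0$, the new first-order term is $hG_j(\theta)+w'+\eta_\theta'(\theta-\theta_0)$, evaluated at $\varepsilon=0$. At order $\varepsilon$, the first equation of (16) makes $w'$ constant, hence zero. The second gives $\eta_\theta'=-hG_j'(\theta_0)=0$. Since the cutoff is independent of $s$, the term $F_1$ is unchanged on the oval for every $\theta$. So (15) holds with a new constant $C$.

On a sufficiently small fixed rectangle about $(n,\theta)=(0,\theta_0)$, Claim 3 and $G_j''(\theta_0)<0$ give

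$$F_{nn}\le-c,\qquad F_{\theta\theta}\le-c\varepsilon,\qquad F_{n\theta}=O(\varepsilon)$$

for some $c>0$. For small $\varepsilon$, the function $F$ is thus strictly concave in $(n,\theta)$ at each $s$. By (16), $F\le J(\gamma)$ in this neighborhood, with equality only on $\gamma$. Outside the four neighborhoods, (15) gives $F\le h(1+\varepsilon G)-c'\varepsilon<J(\gamma_0)$ for some $c'>0$.

Since $J(\gamma_\pi)>J(\gamma_0)$, inequality (13) yields $J\le J(\gamma_\pi)$ for every closed motion. Equality forces the motion to lie on $\gamma_\pi$ or on its time-reversed image, and to run forward along it. Both give the gait $\Phi_f$. This proves (b).

*Step 5: Joint bounds.* Call $(j,\theta)$ admissible if all of $\Gamma_j\times\{\theta\}$ obeys the bound. On this curve, the joints swing by $\pm\phi_*$ about the angles $j\pi/3\mp\theta$. If $j\ne0,3$, one of these angles is at distance at least $\pi/3$ from $2\pi\mathbb Z$. Such pairs are inadmissible when $\phi_{\max}<\phi_*+\pi/3$. The folded pairs $(0,\pi)$ and $(3,0)$ are inadmissible whenever $\phi_{\max}<\pi$.

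Under either hypothesis of (a), the admissible maximizers of $G_j(\theta)$ are therefore exactly $(0,0)$ and $(3,\pi)$. Both obey the bound strictly.

Choose a smooth $B\ge0$ on $\mathbb T^3$ which vanishes exactly where the bound holds, and replace $g$ by $(1+\varepsilon MB)^2g$. This changes nothing for admissible gaits. It replaces $G_j(\theta)$ by $G_j(\theta)-M\langle B\rangle$, where $\langle B\rangle$ is the mean over $\Gamma_j\times\{\theta\}$.

As $M\to\infty$, every limit point of maximizers of this function is an admissible maximizer of $G_j(\theta)$. The penalty vanishes near those two pairs. So for a sufficiently large fixed $M$, they are the only maximizers. Steps 2 and 4, applied to these two pairs, now prove (a). ∎

## V. Conclusion

In this work, we studied the efficiency of all periodic gaits of a three-link swimmer with a sufficiently large central sphere. The limiting optimal stroke is a single oval, independent of the link lengths and the drag ratio. These parameters, together with the joint bound, select the posture about which it is performed. In case (a), the symmetry assumed in [14] loses nothing, and a quarter-gait boundary value problem yields the global optimum. In cases (b) and (c), better gaits lie about other postures.

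The results have several limitations. First, the proof gives no explicit threshold for $r_s$, and it does not cover the robot of [14]. Taking $c_t=2\pi\mu/\log(l_1/0.25\,\mathrm{cm})$ for all of that robot's links, the reversal radius in (3) is about 8.1 cm, above the fitted value of 6.92 cm. Second, in case (c) we determine the supremum asymptotically but do not identify an exact maximizer. The case $D=0$ is settled only under the tighter bounds of (a). Finally, the model omits hydrodynamic interaction with the sphere, and the folded gait requires the links to pass over one another. A natural next step is to follow the straight and bent gaits numerically down to the robot's radius.

## Appendix A. Proof of Claim 1

*Existence and the bound for all curves.* The ratio in (9) tends to zero with the area, by the isoperimetric inequality. So Blaschke's selection theorem gives a maximizer.

A simple closed polygon in $\mathcal C$ satisfies $\oint\omega_0\le h\oint ds$, because $f\ge0$ and its convex hull has no larger perimeter. A closed polygon in general position splits into simple ones. By approximation, the inequality holds for every closed Lipschitz curve in $\mathcal C$. The folding map

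$$\Pi(u,v)=\left(\arcsin\sin u,\ \tfrac13\arcsin\sin3v\right)$$

sends the plane onto $\mathcal C$, does not increase length, and preserves $\omega_0=\frac13\sin u\,d\sin3v$. The inequality therefore holds in the whole plane.

*Regularity and symmetry.* The boundary $\Gamma$ of any maximizer now minimizes $h\oint ds-\oint\omega_0$ without constraint. It is thus smooth and satisfies $h\kappa=f$. The lines bounding $\mathcal C$ solve the same equation, so by uniqueness for ODEs, $\Gamma$ cannot touch them.

Steiner symmetrization about either axis preserves convexity and does not increase perimeter. It strictly increases $\iint f$ unless the set is already symmetric. So every maximizer is symmetric about both axes.

*Size of a maximizer.* The ellipse with semiaxes $1,\frac12$ has perimeter less than $4.845$. The integral of $f$ over it is $\pi J_1(R)/R>1.013$, where $J_1$ is the Bessel function and $R=\sqrt{13}/2$. Hence $h>0.209$.

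Follow $\Gamma$ from $(a,0)$ to $(0,b)$, with outward normal $(\cos\psi,\sin\psi)$. Then $du=-\sin\psi\,ds$ and $dv=\cos\psi\,ds$. Put $\beta=\sin3b$, $\tau=\beta^{-1}\sin3v$ and $Z=\operatorname{artanh}\beta$. The curvature equation becomes

$$3h\,d\sin\psi=\beta\cos u\,d\tau.\tag{A1}$$

Integrating it, and using $I_{13}=hL$, we get

$$3h=\beta\int_0^1\cos u\,d\tau,\qquad 3h\,\frac L4=\beta\int_0^1\sin u\,d\tau.\tag{A2}$$

Thus $9h^2(1+L^2/16)\le\beta^2$. This gives $\beta>0.627$, $Z>0.73$ and $L/4<1.25$.

Since $u$ decreases, (A1) makes $\sin\psi$ a convex function of $\tau$. Hence $\sin\psi\le\tau$, and

$$-\frac{du}{d\tau}\le\frac{\beta\tau}{3\sqrt{(1-\tau^2)(1-\beta^2\tau^2)}}\le\frac{\tau}{3(1-\tau^2)}.$$

Integrating the two bounds, one obtains

$$3a\le Z,\qquad u\ge a+\tfrac16\log(1-\tau^2).\tag{A3}$$

By (A2) and Jensen's inequality, $\int_0^1u\,d\tau<\arccos0.627<0.894$. By (A3), the same integral exceeds $a-0.103$. Therefore $a<1$.

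For a lower bound, (A1) and (A2) give $L/4=\int\tan u\,d\sin\psi$. Splitting $ds=(\sin^2\psi+\cos^2\psi)\,ds$ and integrating by parts gives $L/4=\int u\,d\sin\psi+\int\cos\psi\,dv$. Consequently,

$$\tan a-a\ge\int\cos\psi\,dv\ge\frac\beta3\int_0^1\frac{1-\tau^2}{1-\beta^2\tau^2}\,d\tau=\frac13\left(\coth Z-\frac Z{\sinh^2Z}\right).\tag{A4}$$

The second inequality uses $\cos\psi\ge\sqrt{1-\tau^2}$ and $\sqrt t\ge t$ on $[0,1]$. The integral form shows that the right side increases with $Z$. We apply (A4) and $Z\ge3a$ three times:

| Known bound | Right side of (A4) exceeds | Conclusion |
|---|---|---|
| $Z>0.73$ | $0.151$ | $a>0.71$ |
| $Z>2.13$ | $0.301$ | $a>0.85$ |
| $Z>2.55$ | $0.316$ | $a>0.87$ |

We conclude that

$$0.87<a<1,\qquad \beta^2>\tanh^2(2.61)>0.978.\tag{A5}$$

*The key inequality.* We show that on $\Gamma$,

$$m(\mathbf w):=-\mathbf w\cdot\nabla\log f=u\tan u+3v\tan3v>1.\tag{A6}$$

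By symmetry, it suffices to consider the first quadrant. The function $t\tan t$ is increasing and convex there. At $t=0.87$ its value exceeds $1.03$ and its slope is less than $3.3$. So (A6) holds if $3v\ge0.87$.

Otherwise $\tau^2<0.6$, and (A3) gives $u\ge0.87-0.26\tau^2$. Then $u\tan u\ge1.03-0.86\tau^2$, while $3v\tan3v\ge\sin^23v\ge0.978\tau^2$. Adding these proves (A6).

*Uniqueness.* Let $\Omega,\Omega'$ be maximizers with $\Omega'\not\subset\Omega$. Take the least $t>1$ with $\Omega'\subset t\Omega$. The boundaries touch at a point $t\mathbf w$ with $\mathbf w\in\partial\Omega$. Comparing curvatures there gives $tf(t\mathbf w)\ge f(\mathbf w)$.

However, $m$ increases along rays, so (A6) makes $tf(t\mathbf w)$ strictly decreasing for $t\ge1$ within the cell. This is a contradiction. Exchanging the two sets gives $\Omega=\Omega'$.

*Proof of (10).* The support function satisfies $\rho_s=\kappa\,\mathbf w\cdot T$ and $\rho_{ss}=\kappa_s\,\mathbf w\cdot T+\kappa-\kappa^2\rho$. Hence

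$$\mathcal L\rho=-(f+\mathbf w\cdot\nabla f)/h=\kappa\,(m-1)>0.\qquad∎$$

## Appendix B. Proof of Claim 2

The bounds on $\phi_*$ follow from $a\le\phi_*\le a+b$, $b<\pi/6$ and (A5). Writing the quarter oval as a graph $u(v)$, we have

$$I_{mn}=\frac4m\int_0^b\sin(mu)\cos(nv)\,dv.$$

Since $a<1$ and $b<\pi/6$, both $I_{22}$ and $I_{31}$ are positive. Moreover, $I_{31}<\frac23<4ha<hL=I_{13}$.

On $[0,\pi/6]$, the function $\cos5v-0.3\cos3v$ has zero integral. It changes sign once, from positive to negative, since $\cos5v/\cos3v=\cos2v-\tan3v\sin2v$ decreases. Its integral against the nonincreasing function $\sin u(v)$, extended by zero, is therefore nonnegative. Thus $I_{15}\ge0.3\,I_{13}$.

Finally, $\sin\psi\le\tau$ and (A5) give $u_s^2-v_s^2\le2\tau^2-1\le-\cos6v+0.044$. Also,

$$\tfrac9{16}+\cos2v\cos6v=\left(2\cos^22v-\tfrac34\right)^2\ge0 .$$

Using $ds\ge dv$, and $b>\pi/8$ from (A5), one obtains

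$$\frac L4\,(0.61-q)\ge\int_0^{\pi/8}\left(\tfrac9{16}+\cos2v\cos6v\right)dv=\frac{9\pi}{128}+\frac18>0.345 .$$

Since $L/4<1.25$, this gives $q<0.34$. ∎

## Appendix C. Proof of Claim 3

*Near the oval.* In the coordinates $(s,n)$ about $\Gamma$, the metric is $(1+\kappa n)^2ds^2+dn^2$. Put $\vartheta=\rho_s/\rho$ and

$$\alpha=\left[h+\int_0^nf(s,t)(1+\kappa t)\,dt+\tfrac h2\vartheta_sn^2\right]ds+h\vartheta n\,dn .$$

Then $d\alpha=d\omega_0$, and both forms have integral $hL$ on $\Gamma$. Hence $\alpha=\omega_0+dU_{\rm loc}$ for a smooth function $U_{\rm loc}$ near $\Gamma$. Expanding in $n$ gives

$$|\alpha|^2=h^2\left[1-\frac{\mathcal L\rho}{\rho}\,n^2\right]+O(n^3).$$

By (10), $|\alpha|\le h-4c_0n^2$ on a fixed tube $\mathcal N$ about $\Gamma$, for all sufficiently small $c_0>0$.

*Closed curves in the cell.* For sufficiently small $c_0$, we claim that every closed curve in $\mathcal C$ satisfies

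$$\oint\omega_0\le\oint(h-4c_0n^2)\,ds.\tag{C1}$$

Otherwise, as in Appendix A, there are simple polygons violating (C1) along a sequence $c_0\to0$. Their convex hulls have ratios tending to $h$, so they converge to $\Omega$ by uniqueness. The violated inequality also forces the lengths of the polygons to tend to $L$.

With constant-speed parametrizations, a subsequence converges uniformly to a closed curve of length at most $L$ whose convex hull is $\Omega$. By strict convexity, this curve contains $\Gamma$. By its length, it contains nothing else. The polygons therefore eventually lie in $\mathcal N$, where (C1) follows from the bound on $\alpha$. This is a contradiction.

*Extension to the cell.* For a path in $\mathcal C$, let

$$\mathcal S=\int(h-2c_0n^2)\,ds-\int\omega_0 .$$

We show that for a sufficiently thin tube $\mathcal N'\subset\mathcal N$, every path from $\mathbf w\in\mathcal N'$ to $\mathbf w'\in\mathcal N'$ satisfies

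$$\mathcal S\ge U_{\rm loc}(\mathbf w')-U_{\rm loc}(\mathbf w).\tag{C2}$$

For paths within $\mathcal N$, this follows from the bound on $\alpha$. Any other path can be closed by two normal segments and a forward arc of $\Gamma$. Doing so adds $U_{\rm loc}(\mathbf w)-U_{\rm loc}(\mathbf w')$ to $\mathcal S$, up to an error proportional to the width of $\mathcal N'$.

By (C1), the resulting closed curve has $\mathcal S\ge2c_0\oint n^2ds$. Since the curve meets $\Gamma$ and leaves $\mathcal N$, this has a positive lower bound independent of the width of $\mathcal N'$. This proves (C2).

Now define $U(\mathbf w')=\inf\,[U_{\rm loc}(\mathbf w)+\mathcal S]$, over all $\mathbf w\in\mathcal N'$ and all paths in $\mathcal C$ from $\mathbf w$ to $\mathbf w'$. By (C2), this function is finite and equals $U_{\rm loc}$ on $\mathcal N'$. Appending short segments to paths shows that it is Lipschitz, with $|\omega_0+dU|\le h-2c_0n^2$ almost everywhere.

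*Extension to the torus.* The function $U\circ\Pi$ satisfies the same inequality in the plane. By convexity of the norm, so does its average with its translate by $(\pi,\pi)$. This average is defined on the torus and is smooth near the six ovals.

Away from the ovals, replace it by a mollification, using a fixed cutoff. There $n^2$ is bounded below, so a sufficiently fine mollification loses at most $c_0n^2$ in the inequality. The result is the required function $U_0$. ∎
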